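# Finding a Local Minimum of the Sparse Bayesian Learning Cost Is PLS-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Bayesian learning (SBL) is attractive for basis selection because many local minima of the $\ell_0$ problem are absent from its cost function. We ask how hard it is to find one of those that remain. For the $\ell_0$-norm and the usual concave diversity measures the task is trivial, since any basis will do. We prove that for SBL it is PLS-complete, and hence as hard as every polynomial local search problem. This holds for dictionaries with the unique representation property, fewer than twice as many columns as rows, and coherence below $0.7$. We also construct, unconditionally, a basis from which every simplex-type descent to a local minimum needs exponentially many exchanges. In contrast, the local minimum test of Wipf and Rao can always be met to within a tolerance $\eta$ in time polynomial in the input length and $1/\eta$.

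## 1 Introduction

Given a dictionary $\Phi\in\mathbb R^{N\times M}$ of rank $N<M$ and a signal $t$, basis selection seeks a solution of
$$\min_w\|w\|_0\qquad\text{s.t. }t=\Phi w.\tag{1}$$
The dictionary has the *unique representation property* (URP) if any $N$ of its columns are independent. In that case every basic feasible solution locally minimizes (1), as well as the $\ell_p$ measures with $p<1$ and the FOCUSS objective [1, 2]. A local minimum is therefore available by Gaussian elimination, although it is seldom useful.

Wipf and Rao [1] showed that the noiseless SBL cost is more selective. A basis gives a local minimum only if each unused column passes a quadratic test. When some column fails, the cost can be reduced by moving to another basis. Their analysis leaves open how long this can go on, and whether a basis that passes all the tests can be found efficiently by any method.

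Existing convergence results do not settle the matter. Faul and Tipping [3] optimize one hyperparameter exactly, and Wipf and Nagarajan [4] prove convergence of a reweighted $\ell_1$ scheme to stationary points. Ollila et al. [5] obtain an $O(T^{-1/2})$ stationarity rate after $T$ iterations, with constants that diverge as the noise vanishes. Hardness is known for local minima and first-order points of quadratic programs [6, 7], but those reductions may choose the objective freely. In SBL only $\Phi$ and $t$ can be chosen, and every one of the $\binom MN$ bases is feasible.

We give three answers. First, basis exchanges reach an approximate local minimum quickly (Theorem 1). Second, they can need exponentially many steps to reach an exact one, however the entering columns are chosen (Theorem 2). Third, finding an exact local minimum is complete for the class PLS of [8] (Theorem 3).

## 2 Sparse Bayesian Learning

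Throughout, $N\ge2$ and any two columns of $\Phi$ are independent. SBL [9] selects prior variances $\gamma\ge0$ by minimizing
$$\mathcal L(\gamma;\sigma^2)=\log|\Sigma|+t^T\Sigma^{-1}t,\qquad \Sigma=\sigma^2I+\Phi\Gamma\Phi^T,\quad\Gamma=\operatorname{diag}(\gamma).\tag{2}$$
As in [1], we study the limit $\mathcal L(\gamma)$ as $\sigma\to0$. If $\Phi\Gamma\Phi^T$ is singular, the limit is $-\infty$ when $t$ lies in its range and $+\infty$ otherwise. Points of the first kind count as local minima. At a local minimum with nonsingular $\Sigma$, each column $x$ satisfies
$$(x^T\Sigma^{-1}t)^2\le x^T\Sigma^{-1}x,\qquad\text{with equality if }\gamma_x>0.\tag{3}$$
We need the following form of the sparsity theorem of [10].

**Lemma 1.** For $\sigma\ge0$, the columns in the support of a local minimum with nonsingular $\Sigma$ are independent.

*Proof*: Otherwise take a minimal dependence $\sum z_i\phi_i=0$ among them. Put $y=\Sigma^{-1}t$ and $D=\sum z_i\phi_i\phi_i^T/(\phi_i^Ty)$. The denominators are nonzero by (3). Since $Dy=0$, the second term of (2) is constant along $\Sigma+\tau D$.

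The dependence involves at least three columns. Using all but one of them as coordinates for their span, only the last contributes off-diagonal entries to $D$, so $D\ne0$. Hence $\log|\Sigma+\tau D|$ is strictly concave. Both signs of small $\tau$ are feasible, a contradiction. ∎

For a basis $B$, write $w=\Phi_B^{-1}t$. We call $B$ *degenerate* if some $w_i$ vanishes. Let $\gamma_B$ have entries $w_i^2$ on $B$ and zero elsewhere. For non-degenerate $B$, this is the only stationary point, and the minimizer, of $\mathcal L$ restricted to support $B$. Its cost is
$$\mathcal L(\gamma_B)=N+2\log V(B),\qquad V(B)=|\det\Phi_B|\prod_i|w_i|.\tag{4}$$
Define
$$u(x)=\operatorname{diag}(w)^{-1}\Phi_B^{-1}x,\qquad Q(u)=\sum_{i<j}u_iu_j.$$
The calculation behind Theorem 2 of [1] gives
$$\frac{\partial\mathcal L(\gamma_B)}{\partial\gamma_x}=\|u(x)\|^2-(\mathbf 1^Tu(x))^2=-2Q(u(x)).\tag{5}$$
Call a non-degenerate basis *stable* if $Q(u(x))\le0$ for all columns $x$. By Lemma 1, every finite local minimum is $\gamma_B$ for a stable $B$. Conversely, if the inequality is strict for all $x\notin B$, then $\gamma_B$ is a local minimum, because these derivatives stay positive nearby.

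## 3 Local Minimization via Basis Exchange

### 3.1 Progress per Exchange

Let $B$ be non-degenerate and put $\rho(x)=|\mathbf 1^Tu(x)|/\|u(x)\|$. Stability means that $\rho\le1$ for all columns.

Suppose $x\notin B$ has $\rho(x)\ge1$, and choose its sign so that $\mathbf 1^Tu>0$. Giving $x$ the weight $\alpha$ changes the other weights to $w_j(1-\alpha u_j)$. An *exchange* increases $\alpha$ until one of these vanishes, as in the simplex method. Thus $x$ replaces a column $i$ with largest $u_i$. We stop on reaching a degenerate basis.

**Theorem 1.** Let $\Delta$ be the ratio of the largest to the smallest nonzero absolute $N\times N$ minor of $[\Phi\ \ t]$. Every exchange strictly decreases $V$, and a basis admitting no exchange gives a local minimum. In any sequence of exchanges, at most $1+2N\eta^{-1}\log\Delta$ have $\rho\ge1+\eta$. The whole sequence has length at most $1+6N\Delta^4\log\Delta$.

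*Proof*: The entering weight is $1/u_i$, and the determinant is multiplied by $u_iw_i$. Since $u_j/u_i\le1$ for all $j$,
$$\frac{V(B')}{V(B)}=\prod_{j\ne i}\Big(1-\frac{u_j}{u_i}\Big)\le\exp\Big(1-\frac{\mathbf 1^Tu}{u_i}\Big)=\exp\Big(1-\rho\,\frac{\|u\|}{u_i}\Big).\tag{6}$$
So $\log V$ falls by at least $\rho-1$.

The vector $u$ has at least two nonzero entries, and by Cramer's rule their magnitudes lie in $[1/\Delta,\Delta]$. Hence $\log V$ also falls by at least $\sqrt{1+\Delta^{-4}}-1\ge\Delta^{-4}/3$.

Again by Cramer's rule, $V(B)$ is a product of $N$ absolute minors divided by $|\det\Phi_B|^{N-1}$. The finite values of $\log V$ therefore lie in an interval of length at most $2N\log\Delta$. Both bounds follow, and the assertion about local minima follows from Section 2. ∎

For rational data, $\log\Delta$ is polynomial in the input length. A basis that is degenerate or has $\rho\le1+\eta$ throughout can thus be found in time polynomial in that length and $1/\eta$.

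### 3.2 An Exponentially Long Escape

The last bound of Theorem 1 can be exponential. No rule for choosing the entering column avoids exponential behavior.

**Theorem 2.** For every $n$ there are a URP dictionary with $N=5n+3$ and $M=O(N)$, a signal, and a starting basis from which every sequence of exchanges ending at a local minimum has length at least $2^{n-1}$.

The construction is a chain in which each stage makes the next one run twice, an idea familiar from [11, 12].

*Proof*: Let $g$ be the piecewise linear function on $[0,10]$ whose values at the integers are
$$1,\ 1,\ 2,\ 1,\ -1,\ -2,\ -1,\ 1,\ 2,\ 1,\ 1.$$
Call $[1,3]$, $[4,6]$ and $[7,9]$ the *bumps*. Let $p$ increase from $-1$ to $1$, with slope $1/256$ on the bumps and $253/512$ elsewhere. For $y_1,\dots,y_n$ on the grid of spacing $2^{-12}$ in $[0,10]$, and $y_0=0$, set
$$\Psi(y)=\sum_{k=1}^n16^{-k}\big[g(y_{k-1})p(y_k)-|g(y_{k-1})|\big].\tag{7}$$
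Its slope in $y_k$ has magnitude at most $2\cdot16^{-k}$, of which the $(k+1)$-th summand contributes at most $16^{-k}/4$.

*The dictionary.* In $\mathbb R^{2n+1}$ define
$$\theta_k(a)=4^{-k}\big(p(a)e_k+\tfrac18g(a)e_{k+1}+2a\,e_{n+1+k}\big),\qquad s=\sum_k\theta_k(y_k).$$
The cross terms of $\|s\|^2$ are those of (7). Thus $\Psi=\|s\|^2+\sum_kc_k(y_k)$ for suitable functions $c_k$.

Take $t=\mathbf 1\in\mathbb R^n\times\mathbb R^{2n+1}\times\mathbb R^{2n+1}\times\mathbb R$. The columns are the unit vectors of the last three blocks and, for each $k$ and grid point $a$,
$$\phi_{k,a}=\big(e_k,\ \delta\theta_k(a),\ -\delta\theta_k(a),\ \delta^2c_k(a)\big).$$
Here $\delta>0$ is sufficiently small in terms of $n$. A grid vector $y$ specifies the basis made of the unit vectors and the columns $\phi_{k,y_k}$. Its weights are $(\mathbf 1,\mathbf 1-\delta s,\mathbf 1+\delta s,1+O(\delta^2))$.

Consider the column $\phi_{k,b}$. Let $y'$ be $y$ with $y_k$ replaced by $b$, and put $d=\theta_k(b)-\theta_k(y_k)$. The entries of $u$ that can be nonzero are
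$$1,\qquad \frac{\delta d_j}{1-\delta s_j},\qquad\frac{-\delta d_j}{1+\delta s_j},\qquad\delta^2\big(c_k(b)-c_k(y_k)\big)+O(\delta^4).$$
Consequently
$$Q(u)=\delta^2\big[\Psi(y')-\Psi(y)-2\|d\|^2\big]+O(\delta^3).\tag{8}$$
A generic perturbation of size $\delta^3$ gives the URP and preserves (8). The entry near $1$ dominates $u$, so an exchange with this column moves $y$ to $y'$.

With $\ell=|b-y_k|$, we have $4\ell^2\le16^k\|d\|^2\le5\ell^2$. For small $\delta$, (8) yields two facts.

- Every exchange raises $\Psi$ by at least $7\cdot16^{-k}\ell^2$. By the slope bound, $\ell<1/2$.
- A basis is unstable if $\Psi$ has slope at least $16^{-k}/256$ along one grid step of $y_k$. Indeed, the gain is then at least $16\cdot16^{-k}\ell^2$.

*A stable $y$ has $y_1=10$.* Say that $k$ is *waiting* if $|g(y_{k-1})|\ge1$ and $p(y_k)\ne\operatorname{sgn}g(y_{k-1})$. Consider the grid step of a waiting $y_k$ in the direction of this sign.

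Outside the bumps, its slope is at least $16^{-k}(253/512-1/4)$, contrary to stability. So the step lies in a bump, where $|g|\ge1$ and the sign of $g$ is constant. If $k=n$, or if $k+1$ is not waiting, the next summand of (7) is absent or zero on that bump. The slope is then at least $16^{-k}/256$, which is again impossible.

Hence a waiting index always has a waiting successor, and so none exists. In particular $y_1=10$.

*Counting exchanges.* A *crossing* is a passage of $y_k$ from $[0,1]$ to $[9,10]$, or the reverse. Since moves are shorter than $1/2$, a crossing contains, for each bump in turn, a move inside that bump along which $|g|$ grows at unit rate. For $k<n$, such a move changes $\Psi$ by at most
$$16^{-k}\ell\Big[\frac2{256}-\frac{1-\operatorname{sgn}(g(y_k))\,p(y_{k+1})}{16}\Big].$$
Positivity requires $\operatorname{sgn}(g(y_k))\,p(y_{k+1})>7/8$. At these three moves, $y_{k+1}$ is therefore above $9$, below $1$, and above $9$. Each crossing of $y_k$ thus contains two crossings of $y_{k+1}$.

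Starting from $y=0$, the coordinate $y_1$ must cross once, so $y_n$ crosses at least $2^{n-1}$ times. ∎

## 4 Analysis of the Search Problem

Theorem 2 leaves open the possibility of a faster method of another kind. The class PLS [8] consists of the local search problems in which a starting point, the cost, and an improving neighbor (if one exists) can be computed in polynomial time. One search problem *reduces* to another if its instances can be translated, and every solution translated back, in polynomial time.

We use the theorem of Schäffer and Yannakakis [13] that *local Max-Cut* is PLS-complete. This problem asks, for a graph with nonnegative integer edge weights, for a cut that cannot be improved by moving one vertex.

**Theorem 3.** Given rational $\Phi$ and $t$, finding a basis $B$ for which $\gamma_B$ is a local minimum of $\mathcal L$ is PLS-complete. Finding a stable basis, and hence finding the support of any local minimum, is PLS-hard even when all of the following hold:

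1. $\Phi$ has the URP and $M<2N$.
2. The normalized columns have pairwise inner products below $0.7$ in magnitude.
3. No basis is degenerate.

On these instances every basis solves (1) *globally*, while its SBL surrogate is hard to solve even locally.

Membership in PLS follows from Theorem 1. For hardness we pass through two auxiliary problems, on networks and on Boolean variables. Notation introduced inside a proof is local to that proof.

### 4.1 Simulating a Network with a Dictionary

A *network* is a loopless directed multigraph in which each edge $f=(v,v')$ has a rational size $r_f>0$ and a rational bias $h_f$. A state assigns a sign $\xi_f=\pm1$ to each edge. The edge deposits $r_f\xi_f$ at $v$ and $-r_f\xi_f$ at $v'$. Write $s_v$ for the total deposit at $v$. The state is *settled* if
$$\xi_f(s_v-s_{v'}-h_f)\ge-3r_f\qquad\text{for every }f=(v,v').\tag{9}$$

The main difficulty in encoding this by a dictionary is to exclude unintended stable bases. We do so by controlling all hyperplanes spanned by columns. An arbitrary perturbation to the URP could destroy this control, so we use a particular one.

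**Lemma 2.** Given a rational $N\times M$ matrix $\Phi^0$ and a rational $\zeta>0$, one can compute in polynomial time a URP matrix $\Phi$, entrywise within $\zeta$ of $\Phi^0$, with the following property. The normal of any $N-1$ columns of $\Phi$ is within $\zeta$ of the normal of a hyperplane spanned by columns of $\Phi^0$ and coordinate vectors. Here normals have unit maximum norm and suitable signs.

*Proof*: Put $\Phi_{ik}=\Phi^0_{ik}+\epsilon^{T+ik}$ with $T=N^2M+1$. For a set $J$ of $N-1$ or $N$ columns,
$$\bigwedge_{k\in J}\phi_k=\sum_{C\subseteq J,\ |R|=|C|}\pm\det(\epsilon^{T+ik})_{i\in R,k\in C}\ \bigwedge_{k\in J\setminus C}\phi_k^0\wedge\bigwedge_{i\in R}e_i.$$
Let $W$ be the span of the unperturbed columns in $J$, and let $c=|J|-\dim W$. By the choice of $T$, the nonzero terms of lowest order in $\epsilon$ have $|C|=c$. A term with $|C|=c$ is nonzero exactly when $J\setminus C$ is a basis of $W$ and the $e_i$, $i\in R$, are independent modulo $W$.

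These are separate conditions on $C$ and $R$, and each describes the bases of a matroid. In a matroid, the sorted entries of the greedy basis are coordinatewise at most those of any other basis [14]. For sorted entries $i_a$ of $R$ and $k_a$ of $C$, the rearrangement inequality shows that the determinant has leading coefficient $\pm1$ and order
$$cT+\sum_ai_ak_{c+1-a}.$$
This increases strictly with every entry. Exactly one term therefore has the lowest order.

Thus the wedge product equals $\pm\epsilon^d(\omega+O(\epsilon))$, where $\omega\ne0$ is a wedge of unperturbed columns and coordinate vectors. The nonzero coordinates of $\omega$ have magnitude at least $2^{-\mathrm{poly}}$, and the implied constant is at most $2^{\mathrm{poly}}$, uniformly in $J$. So some $\epsilon=2^{-\mathrm{poly}}$ suffices. The case $|J|=N$ gives the URP, and $|J|=N-1$ gives the normals. ∎

**Lemma 3.** Finding a settled state reduces to finding a stable basis of an instance with properties 1–3 of Theorem 3.

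*Proof*: Use one coordinate for each node and each edge, and take $t=\mathbf 1$. The columns of $\Phi^0$ are $e_v$ for each node $v$, and
$$\phi_{f,\pm}=e_f\pm\delta r_fb_f,\qquad b_f=(1-\delta h_f)e_v-e_{v'},$$
for each edge $f=(v,v')$. Apply Lemma 2 with $\zeta=\delta^3$. This gives property 1.

Implied constants below are at most $2^{\mathrm{poly}}$ and do not depend on $\delta$. We may therefore take a sufficiently small $\delta$ with polynomially many bits. The *group* of a coordinate consists of the one or two columns near its unit vector.

*Step 1: all normals are nearly nonnegative.* Let $\nu$ be the normal of a hyperplane spanned by a set of unperturbed columns and coordinate vectors. If for some edge $f$ this set contains none of $e_f,\phi_{f,+},\phi_{f,-}$, then $\nu=\pm e_f$.

Otherwise choose one member of the set among these three, for each $f$. Orthogonality to it determines $\nu_f=O(\delta)$ linearly from the node entries. Any two of the three differ by a nonzero multiple of $b_f$. The remaining conditions thus have the form
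$$\nu_v=0\qquad\text{or}\qquad(1-\delta h_f)\nu_v=\nu_{v'}.$$
Their solution space is one-dimensional and closed under taking entrywise absolute values. Hence the nonzero node entries share a sign.

By Lemma 2, the normal of any $N-1$ columns of $\Phi$ can be signed to have largest entry $1$ and all entries at least $-O(\delta)$. Then $\nu^Tt\ge1/2$, which proves property 3.

*Step 2: a stable basis takes one column from each group.* Let $B$ be stable and put $U=\operatorname{diag}(w)^{-1}\Phi_B^{-1}$. Each row of $U$ is a multiple of one of the above normals, and $U\mathbf 1=\mathbf 1$. So all entries of $U$ lie in $[-O(\delta),1+O(\delta)]$. Since every $e_j$ is within $O(\delta)$ of a column, stability gives
$$Q(Ue_j)\le O(\delta).$$
Each row $k$ has an entry of at least $1/N$, say in position $j(k)$. If two rows shared a position $j$, we would have $Q(Ue_j)\ge N^{-2}-O(\delta)$. Thus $k\mapsto j(k)$ is a bijection.

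If the $k$-th basis column belongs to group $j$, then $Ue_j$ is $O(\delta)$ outside row $k$. This forces $j=j(k)$. Therefore $B$ consists of all node columns and one column $\phi_{f,\xi_f}$ per edge, which defines a state $\xi$.

*Step 3: this state is settled.* Before perturbation, the edge columns have weight $1$ and the node columns have weight $w_v=1-\delta s_v+O(\delta^2)$. For the unused column $\phi_{f,-\xi_f}$, the nonzero entries of $u$ are
$$1,\qquad-\frac{2\xi_f\delta r_f(1-\delta h_f)}{w_v},\qquad\frac{2\xi_f\delta r_f}{w_{v'}}.$$
Hence
$$Q(u)=-2\delta^2r_f\big[\xi_f(s_v-s_{v'}-h_f)+2r_f\big]+O(\delta^3).$$
The perturbation changes this by $O(\delta^3)$, because $\Phi_B=I+O(\delta)$. Stability now implies (9).

*Step 4: coherence.* Multiply row $f$ of $[\Phi\ \ t]$ by $\delta r_f$, and divide both columns $\phi_{f,\pm}$ by $\delta r_f$. These operations preserve stability and properties 1 and 3. The columns are now within $O(\delta)$ of the vectors $e_v$ and $e_f\pm(e_v-e_{v'})$, whose coherence is at most $2/3$. This gives property 2. ∎

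### 4.2 Simulating Boolean Variables with a Network

By (9), an edge may ignore any influence much smaller than its own size. We therefore work with Boolean problems in which only comparable scales interact.

A *system* is a function $H$ of Boolean variables, given as a sum of terms, each a table on at most nine variables. A *peak* is an assignment at which no single flip increases $H$.

The system is *$K$-graded* if it has at most $K$ variables and $K$ terms, and each variable $v$ is given a unit $\mu_v$, an integer power of two, such that:

- every term involving $v$ takes values in $\{-K,\dots,K\}\mu_v$;
- the units of variables in the same term differ by a factor of at most $K$.

The integer $K$ is given in unary, so it is polynomial in the input length. Distant variables may still have exponentially different units. A system is *bipartite* if its variables form two classes and each term involves at most one variable from each.

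**Lemma 4.** Finding a peak of a bipartite graded system reduces to finding a settled state.

*Proof*: Use values $y_i,a_j\in\{\pm1\}$ for the two classes, and write
$$H=\text{const}+\sum_ip_iy_i+\sum_jq_ja_j+\sum_{i,j}A_{ij}y_ia_j.$$
At a peak each variable agrees weakly in sign with its field, which is
$$E_i=p_i+\sum_jA_{ij}a_j\qquad\text{or}\qquad G_j=q_j+\sum_iA_{ij}y_i.$$
The field of $v$ is a multiple of $\mu_v/4$. Adding $\mu_v/8$ to its linear coefficient removes ties and creates no new peaks.

Choose a power of two $\alpha_v$ with $\mu_v/32<\alpha_v^2\le\mu_v/8$. In this proof, $O(\cdot)$ hides fixed polynomials in $K$. Then
$$|E_i|\ge\alpha_i^2,\quad|G_j|\ge\alpha_j^2,\quad p_i=O(\alpha_i^2),\quad q_j=O(\alpha_j^2),\quad A_{ij}=O(\alpha_i\alpha_j).$$
Moreover $\alpha_i/\alpha_j$ and its reciprocal are $O(1)$ whenever $A_{ij}\ne0$. Fix a sufficiently small $\eta$ whose reciprocal is a polynomially bounded integer, and let $k=\eta^{-4}$.

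*Wires.* A *wire* from $v$ to $v'$, of slope $c\in(0,1]$ and range $R$, consists of $k$ parallel edges of size $r=cR/k$. Their biases are the midpoints of $k$ equal subintervals of $[-R,R]$. Put $z=s_v-s_{v'}$. In a *grounded* wire each edge instead ends at its own new leaf, and we put $z=s_v$.

In either case, (9) forces $\xi_f=\operatorname{sgn}(z-h_f)$ unless $|z-h_f|\le4r$. At most five edges are exceptional. In a settled state the wire therefore deposits
$$c\,[z]_R+O(\eta^4R)\tag{10}$$
at $v$, where $[z]_R$ is $z$ clipped to $[-R,R]$. The deposit never exceeds $cR$ in magnitude. A prescribed constant deposit is supplied by one grounded edge with a sufficiently large bias.

*Construction.* Create a node $i$ of scale $\alpha_i$ for each $y_i$, and two nodes $j^+,j^-$ of scale $\alpha_j$ for each $a_j$. Let $o$ range over the nodes $j^\pm$, and set
$$c_{ij^\pm}=\frac{\eta\max(\mp A_{ij},0)}{\alpha_i\alpha_j},\qquad D_{ii'}=2\sum_oc_{io}c_{i'o}.$$
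Join $i$ to $o$ by a wire of slope $c_{io}$, and each pair of distinct nodes $i,i'$ by a wire of slope $D_{ii'}$. Omit wires of slope zero. Each range is twice the sum of the scales of the two ends. Let $d_v=O(\eta)$ be the total slope of these wires at $v$. Finally add:

- at $j^\pm$, a grounded wire of slope $\frac12-d_{j^\pm}$ and range $2\alpha_j$;
- at $i$, a grounded wire of slope $\kappa_i=1-d_i-D_{ii}$ and range $\alpha_i$, and a constant deposit $2\eta^3p_i/\alpha_i$;
- an edge from $j^+$ to $j^-$ of size $\eta^2\alpha_j$ and bias $-2\eta q_j/\alpha_j$, whose state we call $a_j$.

*Decoding.* At a node of scale $\alpha$, the incident sizes sum to at most $(1+O(\eta))\alpha\le2\alpha$. Hence clipping occurs only in the grounded wires at the nodes $i$. Summing deposits at $j^\pm$ by (10) gives
$$s_{j^\pm}=-2\sum_ic_{ij^\pm}s_i\pm2\eta^2\alpha_ja_j+O(\eta^4\alpha_j).\tag{11}$$
At node $i$ we obtain
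$$s_i=d_is_i-\sum_oc_{io}s_o-\sum_{i'\ne i}D_{ii'}s_{i'}+\kappa_i[s_i]_{\alpha_i}+\frac{2\eta^3p_i}{\alpha_i}+O(\eta^4\alpha_i).$$
When (11) is substituted, all terms in $s_{i'}$ with $i'\ne i$ cancel, leaving
$$\kappa_i\big(s_i-[s_i]_{\alpha_i}\big)=2\eta^3E_i/\alpha_i+O(\eta^4\alpha_i).$$
The right side is nonzero, has the sign of $E_i$, and is $O(\eta^3\alpha_i)$. With $y_i=\operatorname{sgn}E_i$, it follows that $s_i=\alpha_i(y_i+O(\eta^3))$.

By (11), condition (9) for the edge $(j^+,j^-)$ now reads
$$2\eta\,a_jG_j/\alpha_j\ge-O(\eta^2\alpha_j).$$
Since $|G_j|\ge\alpha_j^2$, we have $a_j=\operatorname{sgn}G_j$. Thus $(y,a)$ is a peak. ∎

### 4.3 Removing the Bipartite Restriction

An auxiliary variable that represents a term can obstruct an improving flip. We prevent this with a weakly weighted circuit that predicts the flip. Control variables and decreasing gate weights go back to [13, 15]. The additional requirement here is that grading be preserved.

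We use the standard fact that iterated addition and comparison of integers have fan-in-two circuits of logarithmic depth, constructible in polynomial time [16]. Such circuits unfold into formulas of polynomial size.

**Lemma 5.** Finding a peak of a graded system reduces to the bipartite graded case.

*Proof*: Use values $0$ and $1$. Subtracting its minimum from each table, write
$$H=\text{const}+\sum_\tau w_\tau\tau.$$
Here each $\tau$ is a conjunction of at most nine literals, and $w_\tau\in\{1,\dots,2K\}\mu_v$ for every variable $v$ in $\tau$.

Order the variables, and call one *improvable* if its flip increases $H$. Let $c_\tau=1$ if $\tau$ contains an improvable variable and the literal of the first such variable is false. Otherwise let $c_\tau=0$.

Improvability is decided by a sum of at most $K$ table differences. So $c_\tau$ has a formula of depth $O(\log K)$ made of two-input AND gates, whose inputs may be negated or constant. It reads only variables that share a term with a variable of $\tau$. Their units are within polynomial factors of $w_\tau$.

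Place the original variables in the first class, and let $\beta<1$ be a power of two to be fixed. For each gate at depth $k$ in the formula for $c_\tau$, introduce an output variable $y$ in the first class and a variable $a$ in the second. If $l,l'$ are its input literals, include
$$\omega\big[a(8l+8l'-12)+(2a-1)(2y-1)\big],\qquad\omega=2\cdot5^k\beta w_\tau.\tag{12}$$
Let $y_\tau$ be the output of the root, which has depth zero. Introduce $a_\tau$ in the second class and include
$$w_\tau a_\tau\big[1-f_\tau+\beta(2y_\tau-1)\big],\tag{13}$$
where $f_\tau$ counts the false literals of $\tau$. The new system is the sum of (12) and (13), expanded into bipartite terms.

Since $5^k$ is polynomially bounded, we can choose $\beta=1/\mathrm{poly}(K)$ so that flipping an original variable $v$ changes the sum of all terms (12) by less than $\mu_v$.

To check grading, take a power of two $K'\in[K,2K]$. Give each original $v$ the unit $\beta\mu_v/K'$. Give the new variables belonging to $\tau$ the new unit of any one variable in $\tau$. Both grading conditions then hold with a polynomial bound.

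Now consider a peak. In (12), the coefficient of $a$ is $\omega(8l+8l'-12\pm2)$, so $a=l\wedge l'$. The coefficient of $y$ is $2\omega(2a-1)$, plus at most $8\omega/5$ in magnitude from its parent gate or from (13). Hence $y=a$, and so $y_\tau=c_\tau$. By (13),
$$a_\tau=1\iff f_\tau=0,\ \text{ or }\ f_\tau=c_\tau=1.$$
Suppose some original variable is improvable, and let $v$ be the first. Let $\tau$ contain $v$. If the literal of $v$ is true, then $c_\tau=0$, and $a_\tau=1$ exactly when $\tau$ is true. If it is false, then $c_\tau=1$, and $a_\tau=1$ exactly when flipping $v$ makes $\tau$ true.

In both cases the flip changes (13) by exactly the change in $w_\tau\tau$. The total gain from (13) is at least $\mu_v$, which (12) cannot offset. This contradicts the peak condition. ∎

### 4.4 Encoding Max-Cut

In Max-Cut, a tiny improvement can be the difference of very large edge weights, which grading forbids. We instead keep one copy of the cut for each binary digit of its weight. The use of two alternating registers comes from [15]. A precedent for hardness that survives the neglect of relatively small improvements is [17].

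**Lemma 6.** Local Max-Cut reduces to finding a peak of a graded system.

*Proof*: Let $F(X)\in[0,2^m)$ be the weight of the cut $X$, and put $F_j(X)=\lfloor F(X)/2^{m-j}\rfloor$. Let $\operatorname{next}(X)$ be the result of the first improving vertex move, or $X$ if there is none. Define $S_j(X,X')\in\{0,1,2,3\}$ by clipping
$$1+F_j(X)-2F_{j-1}(X')$$
to $[0,3]$. Fix a cut $X_0$.

*A chain of cuts.* Suppose that $X_1,\dots,X_m$ and $X_{m+1}=\operatorname{next}(X_m)$ satisfy
$$S_j(X_j,X_{j-1})\ge\max\{S_j(X_{j-1},X_{j-1}),\ S_j(X_{j+1},X_{j-1})\}\tag{14}$$
for $1\le j\le m$. We claim that $X_m$ is locally optimal.

If $F_{j-1}(X)=F_{j-1}(X')$, the unclipped score is $1$ or $2$. Clipping preserves strict comparisons with these two values. The first comparison in (14) therefore gives $F_j(X_j)\ge F_j(X_{j-1})$, and hence
$$F_{j-1}(X_j)\ge F_{j-1}(X_{j-1}).\tag{15}$$
We show by induction that $F_j(X_{j+1})\le F_j(X_j)$. This is clear for $j=0$. Given the case $j-1$, equality holds in (15), so $S_j(X_j,X_{j-1})\in\{1,2\}$. The second comparison in (14) gives the case $j$.

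At $j=m$ we obtain $F(\operatorname{next}(X_m))\le F(X_m)$, proving the claim.

*Enforcing (14).* Take a circuit $C_j$ of logarithmic depth for $S_j$. Level $j$ has two registers, each holding a cut and one bit per gate of $C_j$. A selector bit makes one register *active* and the other *idle*. Thus an active bit is a function of three variables. Let $X_j$ be the active cut.

Let $P_j$ be the number recorded in the two active output bits, minus four times the number of gates whose recorded output disagrees with their recorded inputs. The inputs of the circuit are $X_j$ and $X_{j-1}$. Then $P_j$ is a sum of terms on at most nine variables.

The *candidate* at level $j$ is whichever of $X_{j-1},X_{j+1}$ has the larger score $S_j(\cdot,X_{j-1})$, the former in a tie, together with its correct gate values. Each candidate bit has a polynomial-size formula in the active bits of levels $j-1,j,j+1$.

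Attach a private copy of the appropriate formula to every bit of both registers, with a new variable for each formula node. Award $k+2$ when a node of depth $k$ agrees with its gate applied to its children. A leaf must instead agree with the active bit or constant that it reads. Award $1$ when the register bit agrees with the root. Let $R_j$ be the total award at level $j$.

Choose a polynomially bounded power of two $\Lambda$ that is at least eight times the range of every $P_j$ and $R_j$. Set
$$H=\sum_{j=1}^m\Lambda^{-j}\big(P_j+\Lambda^{-2}R_j\big).$$
Variables of level $j$ occur only in $P_j,P_{j+1},R_{j-1},R_j,R_{j+1}$. With units $\Lambda^{-j-3}$, the system is therefore graded with a polynomial bound.

At a peak every formula node is correct, because its own award exceeds the only other award that it affects. An idle register bit affects only its award for agreeing with its root. So the idle register holds the candidate.

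Flipping the selector of level $j$ replaces $P_j$ by the candidate's score, and changes the rest of $H$ by at most $\Lambda^{-j}/2$. Since $P_j$ is an integer, it must already be at least this score. In particular $P_j\ge0$, so the active register has no faulty gate and $P_j=S_j(X_j,X_{j-1})$. This is (14). ∎

*Proof of Theorem 3*: Starting from local Max-Cut, apply Lemmas 6, 5, 4 and 3 in turn. Every stable basis of the resulting instance yields a locally optimal cut. There are no degenerate bases, so by Section 2 every local minimum of $\mathcal L$ is supported on a stable basis. ∎

## 5 Approximate and Noisy Minima

The dependence on $\eta$ in Theorem 1 cannot be made polynomial in $\log(1/\eta)$, by any algorithm, unless every problem in PLS is solvable in polynomial time. Indeed, $\rho^2$ is a rational number of polynomial length. For some $\eta=2^{-\mathrm{poly}}$, the inequality $\rho\le1+\eta$ therefore implies $\rho\le1$.

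The hardness also persists in the original model of [9].

**Corollary 1.** Finding the support of a local minimum of $\mathcal L(\gamma;1)$ is PLS-hard under the restrictions of Theorem 3.

*Proof*: Take an instance from Theorem 3 and a local minimum $\gamma$ of $\mathcal L(\cdot\,;\sigma^2)$, with $\sigma$ small. Implied constants are at most $2^{\mathrm{poly}}$ and do not depend on $\sigma$. Put $y=\Sigma^{-1}t$ and $\hat w=\Gamma\Phi^Ty$.

By (3), $|x^Ty|\le\|x\|/\sigma$ for every column, so $y=O(1/\sigma)$. Hence $t-\Phi\hat w=\sigma^2y=O(\sigma)$. The distance from $t$ to the span of any $N-1$ columns is at least $2^{-\mathrm{poly}}$. With Lemma 1, this shows that the support is a basis $B$. Writing $w$ for its exact weights, we have $\hat w_i=w_i+O(\sigma)$ on $B$.

The equalities in (3) give $\hat w_i^2=\gamma_i\lambda_i$, where $\lambda_i=\gamma_i\phi_i^T\Sigma^{-1}\phi_i\le1$. Thus $\gamma_i\ge2^{-\mathrm{poly}}$ on $B$, and
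$$\Phi\Gamma\Phi^T\preceq\Sigma\preceq(1+O(\sigma^2))\,\Phi\Gamma\Phi^T.$$
It follows that $\lambda_i=1-O(\sigma^2)$ and $\gamma=\gamma_B+O(\sigma)$.

Now (3) and (5) imply $Q(u(x))\le O(\sigma)$ for all $x$. These values of $Q$ are rationals of polynomial length, independent of $\sigma$. So $B$ is stable for a suitable $\sigma=2^{-\mathrm{poly}}$. Replacing $t$ by $t/\sigma$ rescales the noise variance to one and preserves the supports of local minima. ∎

## 6 Discussion

The test of Wipf and Rao removes local minima by coupling each unused column to all the current weights. The results above show that this coupling is rich enough to carry out arbitrary polynomial local search. The SBL cost has fewer traps than the separable diversity measures, but it gives up their guarantee that a local minimum is easy to find.

Equation (6) explains where the difficulty lies. An exchange makes little progress only when $\rho$ is close to one and a single entry dominates $u$. The entering column is then nearly parallel to a basis column, as measured by $\Sigma^{-1}$. Step 4 of Lemma 3 shows that ordinary coherence need not reveal this, since a signal with a large dynamic range can produce it.

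These are worst-case statements. They do not conflict with the performance on random dictionaries reported in [1], and the signals in Theorem 3 have no representation with fewer than $N$ terms. They do indicate which stopping rule can be guaranteed in general. The condition $\rho\le1+\eta$ is always attainable in time polynomial in the input length and $1/\eta$, whereas $\rho\le1$ is as hard to attain as any local optimum in PLS.
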